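\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Q}{\mathbb Q}
\newcommand{\cV}{\mathcal V}
\newcommand{\cD}{\mathcal D}
\newcommand{\e}{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\title{Sharp sensitivity and growth of open-loop equilibria in dynamic mean-variance problems with a random interest rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how strongly a random interest rate can affect the unique open-loop equilibrium of the dynamic mean-variance problem with constant risk aversion, in a complete Brownian market with one stock. The Sharpe ratio is bounded by a fixed $\Lambda$, the rate stays in a band of width $\rho$, and the horizon $T$ tends to infinity. For $\rho=0$ the variance of equilibrium terminal wealth is at most linear in $T$. For every fixed $\rho>0$ its worst-case value grows exponentially. We compute the exact exponent, which tends to $4\Lambda^2/9$, and not to zero, as $\rho\downarrow0$. A constant Sharpe ratio and a rate that jumps at most once suffice to reach it. If $\rho$ depends on $T$, the worst-case variance remains linear if and only if $\rho=O(T^{-3/2})$. The worst-case $L^2$ distance between the equilibrium gain and its constant-rate counterpart tends to zero if and only if $\rho=o(T^{-5/2})$. Exact leading constants are obtained on both sides of the scale $T^{-3/2}$.
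\end{abstract}

\section{Introduction}

The mean-variance criterion of Markowitz \cite{M} does not satisfy Bellman's principle. An investor who reconsiders it at a later date will in general abandon the plan chosen earlier. A standard response is to look for an equilibrium among the investor's successive selves.

For time inconsistent stochastic linear quadratic problems, Hu, Jin and Zhou \cite{HJZ1,HJZ2} introduced open-loop equilibria, in which a short deviation leaves the later control process unchanged. Closed-loop equilibria leave the later feedback rule unchanged; see \cite{Y} and the survey \cite{HZ}.

In portfolio selection, closed-loop equilibria go back to Basak and Chabakauri \cite{BC}; see also \cite{BMZ,C,W2}. Existence and uniqueness of the open-loop equilibrium were proved in \cite{HJZ1,HJZ2} for a random Sharpe ratio and a deterministic interest rate. For a random rate and constant risk aversion, Wei and Wang \cite{WW} constructed an equilibrium under suitable conditions, and Wang \cite{W1} proved its uniqueness. These two papers are the closest to ours. Open-loop equilibria have also been computed under stochastic volatility \cite{YW} and in a log-return model with Vasicek rates \cite{ZCJL}.

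The results of \cite{WW,W1} are qualitative, and in this paper we ask how far they can be made quantitative. With a deterministic rate, the equilibrium variance is at most $\gamma^2\Lambda^2T/4$, where $\gamma$ is the weight of the mean in the criterion, $\Lambda$ bounds the Sharpe ratio and $T$ is the horizon. Does a bound of this kind survive for a slightly random rate? How small must the randomness be for the equilibrium to stay near the constant-rate one?

We work in the complete one-stock market of \cite{W1}, with constant risk aversion. Let $\cV(T,\rho)$ be the supremum of the equilibrium variance, divided by $\gamma^2\Lambda^2T/4$, when the rate stays in a band of width $\rho$. For fixed $\Lambda$ and $T\to\infty$, we prove that
\[
\log\cV(T,\rho)\sim
\begin{cases}
\dfrac25\sqrt{\dfrac{2}{3\pi}}\;\Lambda\rho T^{3/2}, & 0<\rho\ll T^{-3/2},\\[3mm]
\dfrac{4\Lambda^2}{9}\Big(T-\dfrac{2\pi}{3\rho}\arctan\dfrac{3\rho T}{2\pi}\Big), & T^{-3/2}\ll\rho\ll1,\\[3mm]
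2T\displaystyle\min_{0\le p\le1/2}\Big(p\rho+\frac{\Lambda^2}{4+2p(1-p)}\Big), & \rho>0\text{ fixed}.
\end{cases}
\]
Thus the growth exponent jumps from $0$ to at least $4\Lambda^2/9$ as soon as the band has positive width. In the last two regimes the lower bounds come from markets with a constant Sharpe ratio and at most one rate increase. In those markets the equilibrium is far worse, by the investor's own criterion, than holding a zero-coupon bond. In the first regime we also find the worst-case $L^2$ change in the equilibrium gain, that is, in terminal wealth in excess of the bond payoff. It is asymptotic to $\frac{\gamma}{15}\sqrt{2/\pi}\,\Lambda^3\rho T^{5/2}$. We know of no earlier sharp estimates, or worst-case lower bounds, for these quantities.

To prove these results, we first rewrite the equilibrium of \cite{WW,W1} in terms of one positive process, an effective risk tolerance (Theorem \ref{rep}). For narrow bands we expand this process to first order. For wider bands, its size depends on how long the expected terminal value of the bank account can remain volatile inside a shrinking corridor. The tools for corridor probabilities, namely the principal eigenfunction and changes of measure, are classical; see Mogul'skii \cite{Mo} and Novikov \cite{N}. We prove the versions that we need.

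Section 2 sets up the model. Section 3 contains the representation and the general estimates. Section 4 constructs the extremal markets and proves the main results, Theorems \ref{narrow} and \ref{wide}. Section 5 concludes.

\section{Preliminary notations and model formulation}

Let $W$ be a one-dimensional Brownian motion on $(\Omega,\mathcal F,\PP)$, and let $\mathbb F=\{\mathcal F_t\}$ be its augmented filtration. Coefficients and strategies are progressively measurable. We write $\E_t$ and $\Var_t$ for conditioning on $\mathcal F_t$, $\|\cdot\|_2$ for the norm of $L^2(\PP)$, and $\|\cdot\|_\infty$ for the essential supremum of a process. Time variables are often suppressed.

The market has a bank account with rate $r$ and a stock with return rate $b$ and volatility $\sigma$. Its Sharpe ratio is $\theta:=(b-r)/\sigma$. If $u\in L^2_{\mathbb F}(0,T;\mathbb R)$ is the amount held in the stock, then wealth satisfies
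\begin{equation}\label{wealth}
dX=(rX+\sigma\theta u)\,ds+\sigma u\,dW,\qquad X(0)=x.
\end{equation}
We fix $\Lambda>0$ and $r_0>0$. The first hypothesis below is that of \cite{W1}, and the second names the bounds.

\medskip
(H0) The processes $r,b,\sigma$ are bounded, and $|\sigma|$ is bounded away from zero.

\smallskip
(H1) On $[0,T]$ we have $|\theta|\le\Lambda$ and $r_0\le r\le r_0+\rho$.
\medskip

For a constant $\gamma>0$, the cost at time $t$ is
\[
J(u;t):=\Var_tX(T)-\gamma\,\E_tX(T).
\]

\begin{definition}[\cite{HJZ2,W1}]
A strategy $u^*\in L^2_{\mathbb F}(0,T;\mathbb R)$ is an open-loop equilibrium if, for every $t\in[0,T)$, every square integrable $\mathcal F_t$-measurable $v$, and every sequence $\e\downarrow0$,
\[
\liminf_{\e\downarrow0}\frac{J(u^*+v\mathbf 1_{[t,t+\e]};t)-J(u^*;t)}{\e}\ge0\quad\text{a.s.}
\]
\end{definition}

Put
\[
R(t):=\exp\int_0^tr\,ds,\qquad L(t):=\exp\Big(-\int_0^t\theta\,dW-\frac12\int_0^t\theta^2ds\Big).
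\]
The risk-neutral measure, the zero-coupon bond price and the forward measure are given by
\[
d\Q:=L(T)\,d\PP,\qquad \Pi:=\E^{\Q}[R(T)^{-1}],\qquad d\Q^T:=\Pi^{-1}R(T)^{-1}d\Q .
\]
Read \eqref{wealth} as a linear BSDE. Then the attainable terminal wealths are exactly the square integrable $\mathcal F_T$-measurable variables with $\Q^T$-mean $x/\Pi$, and each is attained by exactly one strategy. Let $u^b$ be the strategy attaining the constant $x/\Pi$, which replicates the bond. The \emph{gain} of a strategy is $X(T)-x/\Pi$.

We write $X^*$ and $\xi^*$ for the equilibrium wealth and gain. We write $\xi^0$ for the equilibrium gain in the market with the same $\theta,\sigma$ and the constant rate $r_0$. Our objects are
\[
\cV(T,\rho):=\sup\frac{4\Var X^*(T)}{\gamma^2\Lambda^2T},\qquad
\cD(T,\rho):=\sup\|\xi^*-\xi^0\|_2 .
\]
The suprema run over all markets that satisfy (H0), (H1) and have an equilibrium. Both are nondecreasing in $\rho$. Existence will be verified for every market used in a lower bound.

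Limits $T\to\infty$ may be taken along any sequence, and $\rho$ may depend on $T$. Multiplying $x,u,v$ by $2/\gamma$ reduces the problem to $\gamma=2$, so \emph{we take $\gamma=2$ in all proofs}. The letter $K$ denotes a constant that may change from line to line.

\section{Representation and estimates of the open-loop equilibrium}

In this section we reduce the problem to one scalar process and then estimate that process. Define $B,\eta,\mu$ by
\[
B(t):=\E_tR(T),\qquad dB=B\eta\,dW,\qquad \mu:=\theta+\eta .
\]
Under (H0), the martingale $B$ is bounded above and away from zero. Hence $\int_0^T\eta^2ds$ has moments of all orders. Given a strategy $u$, put
\[
m(t):=\E_tX(T),\qquad A(t):=\E_t[R(T)X(T)],\qquad dA=\Gamma\,dW .
\]

\begin{lemma}\label{foc}
Suppose (H0) holds and $\gamma=2$. If $u$ is an equilibrium, then
\begin{equation}\label{eq:foc}
\Gamma+\theta A=(m+1)B\mu\qquad ds\otimes d\PP\text{-a.e.}
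\end{equation}
The converse holds if $\eta$ is bounded.
\end{lemma}

\begin{proof}
Adding $v\mathbf 1_{[t,t+\e]}$ to $u$ changes $X(T)$ by $vR(T)N_\e$, where $N_\e:=\int_t^{t+\e}\sigma R^{-1}(\theta\,ds+dW)$. The cost therefore changes by
\[
2vG_\e+v^2\Var_t[R(T)N_\e],\qquad G_\e:=\E_t\big[(X(T)-m(t)-1)R(T)N_\e\big],
\]
and the conditional variance here lies in $[0,K\e]$. Put $f:=\sigma R^{-1}(\Gamma+\theta A)$ and $g:=\sigma R^{-1}B\mu$. It\^o's product rule gives
\[
G_\e=\E_t\int_t^{t+\e}\big[f(s)-(m(t)+1)g(s)\big]ds .
\]
Both $f$ and $g$ belong to $L^2(0,T;L^2(\PP))$. By Lebesgue differentiation for Bochner integrals, for almost every $t$ the quotient $G_\e/\e$ converges in $L^1(\PP)$ to $f(t)-(m(t)+1)g(t)$. Pass to an almost surely convergent subsequence. If $u$ is an equilibrium, then
\[
2v\big[f(t)-(m(t)+1)g(t)\big]+Kv^2\ge0\quad\text{a.s., for all rational }v,
\]
which proves \eqref{eq:foc}.

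Conversely, let \eqref{eq:foc} hold and let $\eta$ be bounded. Then $g$ is bounded, and for every $t$,
\[
|G_\e|\le K\e\,\E_t\sup_{t\le s\le t+\e}|m(s)-m(t)|=o(\e)\quad\text{a.s.}
\]
Thus $u$ is an equilibrium.
\end{proof}

We now introduce
\begin{equation}\label{yI}
y(t):=\E_t\exp\Big(-\int_t^T\eta\mu\,ds\Big),\qquad I:=\int_0^Ty\mu\,(dW-\eta\,ds).
\end{equation}
Since $-\eta\mu\le\theta^2/4$, the process $y$ is positive and bounded, and $I$ has moments of all orders. As $y\exp(-\int_0^\cdot\eta\mu\,ds)$ is a martingale,
\begin{equation}\label{ybsde}
dy=\eta\mu y\,ds+Z\,dW,\qquad y(T)=1 .
\end{equation}
Here $\E\int_0^TZ^2ds<\infty$, because $y$ is bounded and $\int_0^T|\eta\mu|\,ds$ is square integrable.

\begin{theorem}\label{rep}
Suppose (H0) holds. There is at most one equilibrium, and there is one if $\eta$ is bounded. Any equilibrium satisfies $\xi^*=\frac\gamma2(I-\E^{\Q^T}I)$ and
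\begin{equation}\label{var}
\frac4{\gamma^2}\Var X^*(T)=\E\int_0^T(Z+\mu y)^2ds\le2+2\,\E\int_0^T\theta^2y^2ds .
\end{equation}
\end{theorem}

\begin{proof}
For any strategy, put $n:=A/B$ and $\bar y:=m+1-n$. It\^o's formula gives $dn=(\Gamma/B-\eta n)(dW-\eta\,ds)$. So \eqref{eq:foc} is equivalent to
\begin{equation}\label{dn}
dn=\bar y\mu\,(dW-\eta\,ds).
\end{equation}
If \eqref{dn} holds, then $\bar y\exp(-\int_0^\cdot\eta\mu\,ds)$ is a local martingale. It is dominated by $K\sup|\bar y|\in L^2(\PP)$, and $\bar y(T)=1$. Hence $\bar y=y$ and $X(T)=n(T)=n(0)+I$. The budget constraint determines $n(0)$. This proves uniqueness and the formula for $\xi^*$.

Conversely, take the strategy with $X(T)=c+I$, where $c$ is fixed by the budget constraint. Put $\bar n:=c+\int_0^\cdot y\mu(dW-\eta\,ds)$. By \eqref{ybsde}, both $B\bar n$ and $\bar n+y-1$ are local martingales. Their suprema are square integrable, and their terminal values are $R(T)X(T)$ and $X(T)$. Therefore $n=\bar n$ and $m=\bar n+y-1$, so \eqref{dn} holds. If $\eta$ is bounded, Lemma \ref{foc} shows that this strategy is an equilibrium.

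The identity $m=n+y-1$ gives $dm=(Z+\mu y)dW$, which is the equality in \eqref{var}. Finally, apply It\^o's formula to $y^2$ and use $2\eta\mu=\mu^2+\eta^2-\theta^2$:
\[
\E\int_0^T(Z^2+\mu^2y^2+\eta^2y^2)\,ds=1-y(0)^2+\E\int_0^T\theta^2y^2ds .
\]
The inequality in \eqref{var} follows.
\end{proof}

\begin{remark}
The necessary condition and the uniqueness are due to \cite{W1}, and the equilibrium to \cite{WW}. In the notation of \cite[Subsection 4.1]{W1}, $y=2M_1/(\gamma_1P_2^*)$. We have included proofs because we need the form \eqref{yI}, as well as existence in our examples.

For $\gamma=2$, the identity $y=m+1-n$ reads
\[
y(t)=1-\frac{\Cov_t(X^*(T),R(T))}{\E_tR(T)}.
\]
When this covariance is negative, an extra dollar in the bank reduces risk, and the investor acts as if more risk tolerant. If $r$ is deterministic, then $\eta=0$, $y=1$ and $I=\int_0^T\theta\,dW$. In particular, $\cV(T,0)=1$.
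\end{remark}

We next bound $y$ from above. For $\rho>0$, define
\begin{gather*}
\lambda(\rho):=\min_{0\le p\le1/2}\Big(p\rho+\frac{\Lambda^2}{4+2p(1-p)}\Big),\qquad
\psi(w):=\frac{2\Lambda^2w^2}{9w^2+4\pi^2},\\
\Psi(T,\rho):=\int_0^T\psi(\rho s)\,ds=\frac{2\Lambda^2}9\Big(T-\frac{2\pi}{3\rho}\arctan\frac{3\rho T}{2\pi}\Big).
\end{gather*}
Then $2\Lambda^2/9\le\lambda(\rho)\le2\Lambda^2/9+\rho/2$. Since $1/(4+2p(1-p))\ge1/4-p/8$, we also have $\lambda(\rho)=\Lambda^2/4$ for $\rho\ge\Lambda^2/8$. The function $\psi$ is increasing on $[0,\infty)$, and $\psi(cw)\le c^2\psi(w)$ for $c\ge1$. Consequently,
\begin{equation}\label{Psi}
\Psi(cT,\rho)\le c^3\Psi(T,\rho)\quad(c\ge1),\qquad \Psi(T,\rho)\asymp\Lambda^2\min\{T,\rho^2T^3\},
\end{equation}
where $\asymp$ means equality up to absolute constant factors.

\begin{lemma}\label{upper}
Suppose (H0), (H1) hold with $\rho>0$. For $t\in[0,T]$ and $\e\in(0,1)$,
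\begin{align}
\log y(t)&\le\lambda(\rho)(T-t),\label{up1}\\
\log y(t)&\le\frac{(1+\e)^3}{(1-\e)^2}\,\Psi(T,\rho)+\frac{\rho T}2+K_\e,\label{up2}
\end{align}
where $K_\e$ depends only on $\e$.
\end{lemma}

\begin{proof}
The process $U(t):=\log\E_t\exp\int_t^T(r-r_0)\,ds$ satisfies
\[
dU=\eta\,dW-\big(\tfrac12\eta^2+r-r_0\big)ds,\qquad 0\le U(t)\le\rho(T-t).
\]
Let $\phi(t,z)$ be smooth and positive on the triangle $0\le t\le T$, $0\le z\le\rho(T-t)$. Suppose that, for continuous deterministic $c,\kappa\ge0$,
\[
\phi_{zz}-\phi_z=-2c(t)\phi,\qquad \phi_t-\varrho\,\phi_z\le\kappa(t)\phi\quad\text{for all }\varrho\in[0,\rho].
\]
Put $\chi:=\kappa+\Lambda^2/(4+4c)$. We have
\[
-c\eta^2-\eta\mu\le\Lambda|\eta|-(1+c)\eta^2\le\frac{\Lambda^2}{4+4c}.
\]
By It\^o's formula, $\phi(s,U(s))\exp(-\int_t^s(\eta\mu+\chi))$ is a nonnegative local supermartingale on $[t,T]$. Hence
\begin{equation}\label{super}
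y(t)\le\frac{\phi(t,U(t))}{\phi(T,0)}\exp\int_t^T\chi\,ds .
\end{equation}
For $\phi=e^{pz}$ with $p\in[0,1/2]$, we may take $c=p(1-p)/2$ and $\kappa=0$. This gives \eqref{up1}.

For \eqref{up2}, put $\alpha:=(1-\e)\pi$, $\bar w(t):=\rho(T-t+\e T)$, and
\[
\phi(t,z):=e^{z/2}\cos\vartheta,\qquad \vartheta:=\alpha\Big(\frac z{\bar w(t)}-\frac12\Big)\in\Big[-\frac\alpha2,\frac\alpha2\Big].
\]
Then $c=1/8+\alpha^2/(2\bar w^2)$, and
\[
\frac{\phi_t-\varrho\,\phi_z}{\phi}=-\frac\varrho2+\frac{\alpha\tan\vartheta}{\bar w}\Big(\varrho-\frac{\rho z}{\bar w}\Big)\le\frac{\rho\,\alpha\tan(\alpha/2)}{\bar w}=:\kappa .
\]
Both $\int_0^T\kappa\,ds=\alpha\tan(\alpha/2)\log(1+1/\e)$ and $\phi(T,0)=\cos(\alpha/2)$ depend only on $\e$. Moreover, $\phi\le e^{\rho T/2}$ and
\[
\int_0^T\frac{\Lambda^2}{4+4c}\,ds=\int_0^T\frac{2\Lambda^2\bar w^2}{9\bar w^2+4\alpha^2}\,ds\le\frac{\Psi((1+\e)T,\rho)}{(1-\e)^2}.
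\]
Now \eqref{up2} follows from \eqref{super} and \eqref{Psi}.
\end{proof}

For narrow bands we need an expansion that is uniform in the horizon. Put
\[
k:=\Lambda\sqrt T,\qquad \omega:=\rho T,\qquad \tilde r:=r-r_0-\frac\rho2,\qquad F:=\int_0^T\tilde r\,ds,
\]
so that $|\tilde r|\le\rho/2$ under (H1). Define
\begin{equation}\label{h}
h(t):=\E_t\Big[F\int_t^T\theta\,dW\Big]=\int_t^T\E_t\Big[\tilde r(s)\int_t^s\theta\,dW\Big]ds .
\end{equation}

\begin{lemma}\label{expand}
There are absolute constants $c_0,K>0$ with the following property. If (H0), (H1) hold, $k\ge1$ and $\omega k\le c_0$, then any equilibrium satisfies
\begin{align}
\Big|\frac4{\gamma^2}\Var X^*(T)-\E\int_0^T\theta^2(1-2h)\,ds\Big|&\le K(\omega k^2+\omega^2k^4),\label{ex1}\\
\Big\|\frac2\gamma(\xi^*-\xi^0)+\E^{\Q}\int_0^T\theta^2h\,ds\Big\|_2&\le K(\omega k^2+\omega^2k^4).\label{ex2}
\end{align}
\end{lemma}

\begin{proof}
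All constants in this proof are absolute. The martingale $\bar B(t):=\E_te^F$ is a constant multiple of $B$. It satisfies $|\bar B-1|\le K\omega$, and $\bar B\ge1/2$ if $c_0$ is small. With $W^{\Q}:=W+\int_0^\cdot\theta\,ds$,
\[
d(\bar B-1)^2=2(\bar B-1)\bar B\eta\,(dW^{\Q}-\theta\,ds)+\bar B^2\eta^2ds .
\]
Take conditional expectations under $\PP$. Then take expectations under $\Q$, using $2|\theta(\bar B-1)\bar B\eta|\le\frac12\bar B^2\eta^2+2\Lambda^2(\bar B-1)^2$. We obtain
\begin{equation}\label{eta}
\E_t\int_t^T\eta^2ds\le K\omega^2,\qquad \E^{\Q}\int_0^T\eta^2ds\le K\omega^2k^2 .
\end{equation}
In particular, $\E_t\int_t^T|\eta\mu|\,ds\le K\omega k$. It follows that
\begin{equation}\label{energy}
\E\Big(\int_0^T|\eta\mu|\,ds\Big)^2=2\,\E\int_0^T|\eta\mu|(t)\,\E_t\Big[\int_t^T|\eta\mu|\,ds\Big]dt\le K\omega^2k^2 .
\end{equation}

By \eqref{ybsde}, $y(t)=1-\E_t\int_t^T\eta\mu y\,ds$. Since $y$ is bounded, for small $c_0$ this gives $\|y\|_\infty\le2$, and then $|y-1|\le K\omega k$. Substituting this bound back,
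\[
y(t)=1-\E_t\int_t^T\bar B\eta\theta\,ds+O(\omega^2k^2)=1-\E_t\Big[e^F\int_t^T\theta\,dW\Big]+O(\omega^2k^2).
\]
As $e^F=1+F+O(\omega^2)$, we conclude that
\begin{equation}\label{yh}
|y-1+h|\le K\omega^2k^2,\qquad |h|\le\omega k .
\end{equation}
By \eqref{yI} and \eqref{eta}--\eqref{yh},
\[
\Big\|I-\int_0^T\theta(1-h)\,dW\Big\|_2\le K(\omega k+\omega^2k^3).
\]
Both terms on the left have norm at most $Kk$, and $\E\int_0^T\theta^2h^2ds\le\omega^2k^4$. This proves \eqref{ex1}. It also shows that $\|I-I^0\|_2\le K\omega k^2$, where $I^0:=\int_0^T\theta\,dW$.

Next, write $I=\int_0^Ty\mu\,dW^{\Q}-\int_0^Ty\mu^2ds$. By \eqref{eta}, $\E^{\Q}|I|\le Kk^2$ and $\E^{\Q}\int_0^T|\mu^2-\theta^2|\,ds\le K\omega k^2$. Since $|d\Q^T/d\Q-1|\le K\omega$, we get
\[
\E^{\Q^T}I=\E^{\Q}I+O(\omega k^2)=-\E^{\Q}\int_0^T\theta^2(1-h)\,ds+O(\omega k^2+\omega^2k^4).
\]
Finally, Theorem \ref{rep} gives $\xi^*=I-\E^{\Q^T}I$ and $\xi^0=I^0+\E^{\Q}\int_0^T\theta^2ds$. This proves \eqref{ex2}.
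\end{proof}

\section{The sharp effect of a random interest rate}

In this section we show that the preceding estimates are asymptotically optimal. In all examples, $\theta\equiv\Lambda$ and $\sigma$ is a positive constant.

\subsection{Mean-variance problems with a narrow band of rates}

Lemma \ref{expand} reduces the problem to maximizing two linear functionals of $r$. The one in \eqref{ex2} needs care. To make $h(t)$ extremal, the rate at time $s$ should follow the sign of $W(s)-W(t)$, and one rate must serve all $t$ at once. This is asymptotically possible, because the relevant measure changes its drift at time $t$, so that $t$ can be estimated from the path. The next lemma makes this precise.

\begin{lemma}\label{change}
Let $\theta\equiv\Lambda$ and $M(s):=\int_0^sL(t)\,(W(s)-W(t))\,dt$. Then
\[
\E|M(s)|\sim\frac23\sqrt{\frac2\pi}\;s^{3/2}\qquad\text{as }s\to\infty .
\]
\end{lemma}

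\begin{proof}
Independence of increments gives $\E|M(s)|\le\int_0^s\sqrt{2(s-t)/\pi}\,dt$, which is the upper bound.

For the lower bound, put
\[
\overline W_s:=\frac{\int_0^sL(t)W(t)\,dt}{\int_0^sL(t)\,dt},\qquad d\PP^{(t)}:=L(t)\,d\PP .
\]
Then $\E|M(s)|=\int_0^s\E^{(t)}|W(s)-\overline W_s|\,dt$. Under $\PP^{(t)}$, the processes
\[
V_+(v):=W(t+v)-W(t),\qquad V_-(v):=W(t-v)-W(t)-\Lambda v
\]
are independent Brownian motions. We extend $V_-$ independently beyond $v=t$. Put $e_\pm(v):=\exp(-\Lambda V_\pm(v)-\Lambda^2v/2)$. Then $L(t\pm v)/L(t)=e_\pm(v)$ whenever $t\pm v\ge0$. Hence, for $t\le s-1$,
\[
|\overline W_s-W(t)|\le\frac{\sum_\pm\int_0^\infty e_\pm(v)\,(|V_\pm(v)|+\Lambda v)\,dv}{\int_0^1e_+(v)\,dv}.
\]
The right side is almost surely finite, and its law under $\PP^{(t)}$ depends on neither $s$ nor $t$. So for fixed $z\in(0,1)$, the law of $(W(s)-\overline W_s)/\sqrt s$ under $\PP^{(zs)}$ converges to $N(0,1-z)$. Two applications of Fatou's lemma give
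\[
\liminf_{s\to\infty}s^{-3/2}\,\E|M(s)|\ge\int_0^1\sqrt{2(1-z)/\pi}\,dz=\frac23\sqrt{\frac2\pi}.\qedhere
\]
\end{proof}

Here is our first main result.

\begin{theorem}\label{narrow}
Fix $\Lambda,\gamma>0$. If $T\to\infty$, $\rho>0$ and $\rho T^{3/2}\to0$, then
\[
\cV(T,\rho)-1\sim\frac25\sqrt{\frac2{3\pi}}\;\Lambda\rho T^{3/2},\qquad
\cD(T,\rho)\sim\frac\gamma{15}\sqrt{\frac2\pi}\;\Lambda^3\rho T^{5/2}.
\]
The same asymptotics hold if the suprema are restricted to markets with $\theta\equiv\Lambda$.
\end{theorem}

\begin{proof}
The errors in Lemma \ref{expand} are $o(\omega k^3)$, and $\omega k^3=\Lambda^3\rho T^{5/2}$. We use two facts.

(a) If a continuous martingale $N$ starts from zero at time $t$ and $\langle N\rangle(s)\le c$ for a constant $c$, then $\E_t|N(s)|\le\sqrt{2c/\pi}$. This follows by time change and optional sampling.

(b) Every adapted $\tilde r$ with $|\tilde r|\le\rho/2$ is a limit in measure of adapted step processes with the same bound, whose values are Lipschitz functions of finitely many values of $W$. For such a process, $R(T)$ is again a Lipschitz function of finitely many values of $W$. The Clark--Ocone formula shows that $\eta$ is bounded, so an equilibrium exists by Theorem \ref{rep}.

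We begin with the variance. By \eqref{h} and integration by parts,
\[
\E\int_0^T\theta^2h\,dt=\int_0^T\E[\tilde r(s)N(s)]\,ds,\qquad N(s):=\int_0^s\Big(\int_0^t\theta^2dv\Big)\theta(t)\,dW(t).
\]
Since $\langle N\rangle(s)\le\Lambda^6s^3/3$, fact (a) gives
\[
\E\int_0^T\theta^2(1-2h)\,dt\le k^2+\rho\Lambda^3\sqrt{\frac2{3\pi}}\int_0^Ts^{3/2}ds .
\]
Equality holds for $\theta\equiv\Lambda$ and $\tilde r=-\frac\rho2\operatorname{sgn}N$. By (b) and dominated convergence, this value is approached in markets that have an equilibrium. Thus, whenever $k\ge1$ and $\omega k\le c_0$,
\begin{equation}\label{Vexp}
\Big|\cV(T,\rho)-1-\frac25\sqrt{\frac2{3\pi}}\;\omega k\Big|\le K(\omega+\omega^2k^2).
\end{equation}
This proves the first assertion.

For the second, \eqref{h} and (a) give $|h(t)|\le\frac13\sqrt{2/\pi}\,\Lambda\rho(T-t)^{3/2}$. Hence
\begin{equation}\label{Dup}
\Big|\E^{\Q}\int_0^T\theta^2h\,dt\Big|\le\frac2{15}\sqrt{\frac2\pi}\;\Lambda^3\rho T^{5/2}.
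\end{equation}
If $\theta\equiv\Lambda$, then \eqref{h} also gives
\[
\E^{\Q}\int_0^T\theta^2h\,dt=\Lambda^2\int_0^T\E[L(t)h(t)]\,dt=\Lambda^3\int_0^T\E[\tilde r(s)M(s)]\,ds .
\]
By (b), applied to $\tilde r=\frac\rho2\operatorname{sgn}M$, this can be made arbitrarily close to $\frac\rho2\Lambda^3\int_0^T\E|M(s)|\,ds$. By Lemma \ref{change}, the latter is asymptotic to the right side of \eqref{Dup}. Now apply \eqref{ex2}.
\end{proof}

\subsection{Mean-variance problems with a wide band of rates}

We now construct markets that match Lemma \ref{upper}. The idea is to prescribe $\eta$ first and then find a rate that produces it.

Fix $\e\in(0,1/2)$ and $\ell\in(0,1]$. Put
\[
t_0:=\e T,\qquad t_1:=(1-\e)T,\qquad w(t):=\rho(T-t).
\]
Let $a:[t_0,T]\to[0,\Lambda/2]$ be continuous, deterministic, and positive on $[t_0,t_1]$. Define
\begin{gather*}
U(t):=\Big(1-\frac\ell2\Big)w(t_0)-\int_{t_0}^ta\,dW-\frac12\int_{t_0}^ta^2ds,\\
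\tau:=\inf\{t\ge t_0:\ U(t)\notin(0,w(t))\}\le T,
\end{gather*}
and take
\begin{equation}\label{jump}
\theta\equiv\Lambda,\qquad r(t):=r_0+\rho\,\mathbf 1_{\{\tau\le t,\ U(\tau)>0\}} .
\end{equation}
The rate rises once if $U$ leaves the corridor through its upper boundary, and otherwise it never moves. We call \eqref{jump} a \emph{single-jump market} with jump size $\rho$. It satisfies (H0) and (H1).

\begin{lemma}\label{lower}
In the market \eqref{jump} we have $\eta=-a\mathbf 1_{(t_0,\tau]}$, and there is a unique equilibrium. It satisfies
\begin{equation}\label{low0}
\frac{4\Var X^*(T)}{\gamma^2\Lambda^2T}\ge\e\,y(0)^2 .
\end{equation}
Moreover, for every $q>1$,
\begin{equation}\label{low}
\log y(0)\ge\int_{t_0}^{t_1}\Big[a\Lambda-a^2-\frac q2\Big(\frac a2-\frac\rho a\Big)^2-\frac{q\pi^2a^2}{2\ell^2w^2}-\frac{q\,\rho^2\ell^2}{2(q-1)a^2}\Big]dt .
\end{equation}
\end{lemma}

\begin{proof}
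For either kind of exit, $\int_0^T(r-r_0)\,ds=U(\tau)$. Since $e^{U(\cdot\wedge\tau)}$ is a bounded martingale, $B(t)=e^{r_0T}e^{U(t\wedge\tau)}$ for $t\ge t_0$, and $B$ is constant before $t_0$. This identifies $\eta$, and Theorem \ref{rep} gives the equilibrium.

The time $\tau$ is independent of $\mathcal F_{t_0}$, and $a\Lambda-a^2\ge0$. So for $t\le t_0$,
\begin{equation}\label{y0}
y(t)=y(0)=\E\exp\int_{t_0}^\tau(a\Lambda-a^2)\,ds\ge\PP(\tau>t_1)\exp\int_{t_0}^{t_1}(a\Lambda-a^2)\,ds .
\end{equation}
On $[0,t_0]$ we thus have $Z=0$ and $\mu=\Lambda$, and \eqref{var} gives \eqref{low0}.

It remains to estimate $\PP(\tau>t_1)$. On $[t_0,t_1]$, put $D:=1-U/w$ and $g:=a/2-\rho/a$. Then
\[
dD=\frac aw\Big[dW+\Big(g+\frac{\rho D}a\Big)dt\Big],\qquad D(t_0)=\frac\ell2 .
\]
The event $\mathcal A:=\{0<D<\ell\text{ on }[t_0,t_1]\}$ is contained in $\{\tau>t_1\}$.

Let $\bar D:=(D\vee0)\wedge\ell$. Let $\PP_1$ be the Girsanov measure under which $W_1:=W+\int_{t_0}^\cdot\rho\bar Da^{-1}dt$ has Brownian increments on $[t_0,t_1]$. Write $C:=\int_{t_0}^{t_1}\rho^2\ell^2a^{-2}dt$ and $q':=q/(q-1)$. Then $\E(d\PP_1/d\PP)^{q'}\le e^{q'(q'-1)C/2}$, and H\"older's inequality gives
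\begin{equation}\label{holder}
\PP(\mathcal A)\ge\PP_1(\mathcal A)^q\exp\Big(-\frac{qC}{2(q-1)}\Big).
\end{equation}

Until $D$ leaves $(0,\ell)$, it equals $\ell/2+\int_{t_0}^\cdot(a/w)(dW_1+g\,dt)$. Put $N:=\int_{t_0}^\cdot(a/w)\,dW$ and $\mathcal C:=\{|N|<\ell/2\text{ on }[t_0,t_1]\}$. The event $\mathcal C$ is invariant under $W\mapsto-W$. By the Cameron--Martin formula,
\begin{equation}\label{CM}
\PP_1(\mathcal A)=\E\Big[\mathbf 1_{\mathcal C}\cosh\int_{t_0}^{t_1}g\,dW\Big]\,e^{-\frac12\int_{t_0}^{t_1}g^2dt}\ge\PP(\mathcal C)\,e^{-\frac12\int_{t_0}^{t_1}g^2dt}.
\end{equation}
Finally, stop the bounded martingale $\cos(\pi N/\ell)\exp(\pi^2\langle N\rangle/(2\ell^2))$ when $|N|$ reaches $\ell/2$. This yields
\begin{equation}\label{ball}
\PP(\mathcal C)\ge\exp\Big(-\frac{\pi^2}{2\ell^2}\int_{t_0}^{t_1}\frac{a^2}{w^2}\,dt\Big).
\end{equation}
Combining \eqref{y0}--\eqref{ball} proves \eqref{low}.
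\end{proof}

Here is our second main result.

\begin{theorem}\label{wide}
Fix $\Lambda,\gamma>0$.

{\rm(i)} Let $\rho>0$. For every $T$, any equilibrium in a market satisfying (H0), (H1) obeys
\[
\Var X^*(T)\le\frac{9\gamma^2}8\,e^{2\lambda(\rho)T}.
\]
The exponent is optimal: for fixed $\rho$ and $T\to\infty$, we have $\log\cV(T,\rho)\sim2\lambda(\rho)T$.

{\rm(ii)} If $T\to\infty$, $\rho\to0$ and $\rho T^{3/2}\to\infty$, then $\log\cV(T,\rho)\sim2\Psi(T,\rho)$.

Both asymptotic formulas remain true if the supremum is restricted to single-jump markets with jump size at most $\rho$.
\end{theorem}

\begin{proof}
(i) Write $\lambda=\lambda(\rho)$. By \eqref{var}, \eqref{up1} and $\lambda\ge2\Lambda^2/9$,
\[
\Var X^*(T)\le2+\frac{\Lambda^2}\lambda\big(e^{2\lambda T}-1\big)\le\frac92e^{2\lambda T}.
\]
This is the stated bound for $\gamma=2$.

For the lower bound we may assume $\rho\le\Lambda^2/8$, since $\lambda$ is constant beyond this value. By the intermediate value theorem, there is $p\in[0,1/2)$ such that
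\[
\rho=\frac{a^2(1-2p)}2,\qquad\text{where }a:=\frac\Lambda{2+p(1-p)}\le\frac\Lambda2 .
\]
Then $a/2-\rho/a=pa$, and
\[
a\Lambda-a^2-\frac12\Big(\frac a2-\frac\rho a\Big)^2=a^2\Big(1+p-\frac32p^2\Big)=p\rho+\frac{\Lambda^2}{4+2p(1-p)}\ge\lambda .
\]
Use this constant $a$ in Lemma \ref{lower}. Since $\int_{t_0}^{t_1}w^{-2}dt\to0$,
\[
\liminf_{T\to\infty}\frac{\log\cV(T,\rho)}{2T}\ge(1-2\e)\Big[a\Lambda-a^2-\frac q2p^2a^2-\frac{q\rho^2\ell^2}{2(q-1)a^2}\Big].
\]
Let $\ell\downarrow0$, and then $q\downarrow1$ and $\e\downarrow0$. The limit of the right side is at least $\lambda$.

(ii) Write $\Psi=\Psi(T,\rho)$. By \eqref{Psi} and the assumptions, $\Psi\to\infty$ and $\rho T=o(\Psi)$. By \eqref{var}, the normalized variance is at most $2/(\Lambda^2T)+2\|y\|_\infty^2$. So \eqref{up2}, with $\e$ arbitrarily small, gives $\log\cV\le(2+o(1))\Psi$.

For the lower bound, take $\ell=1$ and $a(t):=2\psi(w(t))/\Lambda\le4\Lambda/9$. Then
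\[
a\Lambda=2\psi(w),\qquad a^2\Big(\frac98+\frac{\pi^2}{2w^2}\Big)=\psi(w).
\]
Since $(a/2-\rho/a)^2\le a^2/4+\rho^2/a^2$, the integrand in \eqref{low} is at least $(2-q)\psi(w)-K_q\rho^2/a^2$. On $[t_0,t_1]$ we have $a\ge c\min\{1,\rho^2T^2\}$, where $c>0$ depends only on $\e$ and $\Lambda$. Hence
\[
\int_{t_0}^{t_1}\frac{\rho^2}{a^2}\,dt\le c^{-2}\Big(\rho^2T+\frac1{\rho^2T^3}\Big)=o(\Psi).
\]
By \eqref{Psi} and the monotonicity of $\psi$,
\[
\int_{t_0}^{t_1}\psi(w)\,dt=\Psi((1-\e)T,\rho)-\Psi(\e T,\rho)\ge\big((1-\e)^3-\e\big)\Psi .
\]
For $q\in(1,2)$, Lemma \ref{lower} now gives
\[
\liminf\frac{\log\cV}{2\Psi}\ge(2-q)\big((1-\e)^3-\e\big).
\]
Let $q\downarrow1$ and $\e\downarrow0$. Only single-jump markets were used in the two lower bounds.
\end{proof}

The two theorems locate the thresholds for the width of the band.

\begin{corollary}
Fix $\Lambda,\gamma>0$, and let $\rho=\rho(T)>0$. As $T\to\infty$:

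{\rm(a)} $\cD(T,\rho)\to0$ if and only if $\rho=o(T^{-5/2})$;

{\rm(b)} $\cV(T,\rho)\to1$ if and only if $\rho=o(T^{-3/2})$;

{\rm(c)} $\cV(T,\rho)=O(1)$ if and only if $\rho=O(T^{-3/2})$.
\end{corollary}

\begin{proof}
Sufficiency follows from Theorem \ref{narrow} in (a) and (b), and from \eqref{var}, \eqref{up2} and \eqref{Psi} in (c).

For necessity, suppose the condition on $\rho$ fails, pass to a subsequence, and use monotonicity in $\rho$. In (a), apply Theorem \ref{narrow} with width $cT^{-5/2}$ for some $c>0$. In (b), apply \eqref{Vexp} with width $cT^{-3/2}$ for a sufficiently small $c>0$. In (c), apply Theorem \ref{wide}(ii) with width $\min\{\rho,1/T\}$.
\end{proof}

The large variance in the examples is not compensated by the mean.

\begin{corollary}
In either asymptotic regime of Theorem \ref{wide}, there are single-jump markets with jump size at most $\rho$, one for each $T$, in which
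\[
\log\frac{\Var X^*(T)}T\sim\log\cV(T,\rho),\qquad J(u^*;0)-J(u^b;0)\sim\Var X^*(T).
\]
\end{corollary}

\begin{proof}
Let $\Phi$ denote $\lambda(\rho)T$ in case (i) and $\Psi(T,\rho)$ in case (ii), so that $\Phi\to\infty$. By Theorem \ref{wide}, we can choose single-jump markets with $\Var X^*(T)=Te^{(2+o(1))\Phi}$. By Lemma \ref{upper}, $\|y\|_\infty\le e^{(1+o(1))\Phi}$.

Let $\theta^T$ be the process for which $W+\int_0^\cdot\theta^Tds$ is a $\Q^T$-Brownian motion. Since $|\log(d\Q^T/d\Q)|\le\rho T$,
\[
\E^{\Q^T}\int_0^T(\theta^T-\theta)^2ds=2\,\E^{\Q^T}\log\frac{d\Q^T}{d\Q}\le2\rho T .
\]
In these markets $|\eta|\le\Lambda/2$ and $|\mu|\le\Lambda$. Hence
\[
|\E\xi^*|=\Big|\E^{\Q^T}\int_0^Ty\mu(\theta^T+\eta)\,ds-\E\int_0^Ty\mu\eta\,ds\Big|\le K(\Lambda^2+\Lambda\sqrt\rho)\,T\|y\|_\infty .
\]
This is $o(\Var X^*(T))$. It remains to note that $J(u^*;0)-J(u^b;0)=\Var X^*(T)-\gamma\E\xi^*$.
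\end{proof}

\begin{remark}
We add three comparisons.

(1) With a constant rate and $\theta\equiv\Lambda$, the equilibrium beats the bond: $J(u^*;0)-J(u^b;0)=-\gamma^2\Lambda^2T/4$. Fix any $\rho>0$. At long horizons, one suitably timed random rate increase of size at most $\rho$ reverses the sign and makes the difference exponentially large.

(2) It is observed in \cite[Subsection 4.1]{W1} that a random rate makes the equilibrium strategy depend on initial wealth. By Theorem \ref{rep}, this dependence consists only in placing $x$ in the zero-coupon bond. The effects found here concern the gain, and they are the same for every $x$.

(3) The closed-loop strategy behaves differently. Consider the strategy defined by (3.30)--(3.31) of \cite{W2}, which is shown there to be a closed-loop equilibrium under a Malliavin regularity assumption. In that system, $\mathcal P_1^*$ is the reciprocal of the bond price and $\mathcal P_2^*=-\gamma\mathcal P_1^*$. It\^o's formula gives $d(\mathcal P_1^*X+\mathcal P_3^*)=\frac\gamma2\theta^TdW$. Under (H0), (H1), the variance of its terminal wealth is therefore
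\[
\frac{\gamma^2}4\,\E\int_0^T(\theta^T)^2ds=-\frac{\gamma^2}2\,\E\log\frac{d\Q^T}{d\PP}\le\frac{\gamma^2}4(\Lambda^2+2\rho)T,
\]
which is linear in $T$ for every fixed $\rho$.
\end{remark}

\section{Concluding remark}

Under constant risk aversion, uniqueness of the open-loop equilibrium carries over from deterministic to bounded random interest rates \cite{W1}. The linear variance bound does not. At long horizons it holds uniformly exactly for bands of width $O(T^{-3/2})$, and uniform $L^2$ stability of the gain holds exactly for widths $o(T^{-5/2})$. For a band of fixed positive width, the optimal exponent of the variance is $2\lambda(\rho)\in[4\Lambda^2/9,\Lambda^2/2]$.

These are worst-case statements, and the extremal rates depend on the horizon. In the critical window, where $\rho T^{3/2}$ has a finite positive limit, we have shown that $\cV$ stays bounded and away from $1$, but we have not identified its limit. State-dependent risk aversion and incomplete markets are not treated here.

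\end{document}
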